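# Estimated principal components invalidate functional knockoffs: counterexamples and a sharp truncation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional knockoff filter of Qiao, Long and Li (2024) projects each curve and its knockoff onto $d$ principal components estimated from the original curves. It is stated to control the false discovery rate (FDR) for every sample size $n$ and every $d$. We show that this guarantee fails even with exact knockoffs. For every fixed $d$, we construct a Gaussian scalar-on-function regression whose FDR is arbitrarily close to one once the number $p$ of covariates, and then $n$, are large. This holds for all group lasso penalties up to the universal level, and for every equivariant, asymptotically linear estimator of each covariate's components from its own original curves, including cross-fitted estimators.

We then determine what survives for sample principal components. Consider Gaussian models with correlation operators bounded below, bounded traces, eigenvalue gaps of order at least $l^{-\alpha-1}$, and coefficients of order at most $l^{-\tau}$ with summable envelopes, where $\alpha>1$ and $\tau>\alpha/2+1$. Let the penalty be deterministic and at most $n^{-1/4}$, and let $p\to\infty$ with $p$ and $d$ at most a small power of $n$. The worst-case FDR is then asymptotically at most the nominal level if and only if $d\gg(\log p)^{1/\max(\tau,\,2\tau-\alpha)}$. It tends to one if $d$ is of smaller order.

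**Keywords:** Cross-fitting; False discovery rate; Functional principal components; Group lasso; Model-X knockoffs; Truncation error.

## 1 Introduction

Knockoff filters control the FDR by comparing each covariate with a synthetic copy (Barber and Candès, 2015; Dai and Barber, 2016; Candès et al., 2018). Qiao, Long and Li (2024), henceforth QLL, extended the model-X filter to functional covariates. They construct knockoff curves, perform functional principal components analysis (FPCA) on the original curves, and apply the group lasso to the scores of originals and knockoffs in the estimated basis. Their Theorems 2 and 4 assert finite-sample FDR control for scalar and functional responses. According to their Remark 1, neither estimation error nor truncation error affects this control.

Either error alone is indeed harmless, at least asymptotically for fixed $p$ and $d$. Their interaction is not. An estimated eigenfunction contains an $n^{-1/2}$ multiple of the discarded eigenfunctions. The discarded scores of a null covariate can be correlated with the truncation error of an important one. The product of these two effects has the same order as the noise in the null statistics. It is correlated with the noise of the original, but not with that of the knockoff, so the original has a strictly larger limiting variance.

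Several lines of work are related. Barber, Candès and Samworth (2020) bound the FDR of knockoffs sampled from an incorrect covariate law and give converse results. We use their leave-one-out argument. Zhang (2026) constructs dependent scores for which the knockoff+ threshold has FDR near one. In our examples the knockoffs are exact and the statistic is the one proposed by QLL.

Moscovich and Rosset (2022) show that unsupervised preprocessing can bias cross-validation, and Lee, Zou and Wright (2010) quantify the discrepancy between in-sample and out-of-sample principal component scores in high dimensions. Lu et al. (2026) study the loss of power in regressions of such scores. That estimated regressors alter limiting variances is classical (Pagan, 1984), as is the principle that the correction need not depend on the first-step estimator (Newey, 1994). We are not aware of earlier results on the consequences of this effect for knockoffs.

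We make three contributions, all in Gaussian scalar-on-function regression.

First, we prove a lower bound for a whole class of dimension reductions. For any fixed $d$ and any equivariant, asymptotically linear basis computed from each covariate's original curves, the FDR can tend to one as $n\to\infty$ and then $p\to\infty$ (Theorem 1). This disproves Theorems 2 and 4 of QLL and shows that cross-fitting does not repair them. For sample FPCA with $d=1$ and a range of penalties, the failure also occurs when $p$ is any power of $n$ (Theorem 2).

Second, we give a finite-sample FDR bound for sample FPCA with a deterministic penalty, when the joint correlation operator is bounded below (Theorem 3). The bound depends on
$$\theta=\frac{\delta^2}{\delta\vee g},\tag{1}$$
where $\delta$ is the standard deviation of the truncation error relative to the noise and $g$ is the relative eigengap at the cut. When $d\le\log p$ and $n$ is a large power of the model parameters, the inflation factor is at most $p^{O(\theta)}$. This order of the exponent is attained (Theorem 4).

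Third, under smoothness conditions of the type used by QLL, we deduce the necessary and sufficient growth rate of $d$ stated in the abstract (Corollary 1).

Section 2 describes the filter and the example. Section 3 treats fixed $d$, Section 4 gives the threshold, and Section 5 discusses an exact repair. The proofs are in the Supplementary Material. Result numbers of QLL refer to their arXiv paper.

**Notation.** We write $[p]=\{1,\dots,p\}$ and $a\vee b=\max(a,b)$. Curves lie in $L_2(\mathcal U)$, with inner product $\langle\cdot,\cdot\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean, Hilbert or operator norm, and $\operatorname{sd}$ denotes standard deviation. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

## 2 Functional knockoffs with estimated scores

### 2.1 Definition

We observe $n$ independent copies of $(\mathbf X,\widetilde{\mathbf X},Y)$. The curves $X_1,\dots,X_p,\widetilde X_1,\dots,\widetilde X_p$ are centered and jointly Gaussian, and their law is invariant under swapping any $X_j$ with $\widetilde X_j$. The response is
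$$Y=\sum_{j=1}^p\langle\beta_j,X_j\rangle+\varepsilon,\tag{2}$$
where $\varepsilon\sim N(0,1)$ is independent of all curves. Thus $\widetilde{\mathbf X}$ is an exact model-X knockoff. An index $j$ is null if $\beta_j=0$, and $s$ is the number of nonnull indices.

The covariance operator $\Sigma_j$ of $X_j$ has eigenvalues $\omega_{j1}\ge\omega_{j2}\ge\dots>0$ and a complete system of eigenfunctions $\phi_{jl}$. Put
$$\xi_{jl}=\langle X_j,\phi_{jl}\rangle,\qquad z_{jl}=\omega_{jl}^{-1/2}\xi_{jl},\qquad b_{jl}=\langle\beta_j,\phi_{jl}\rangle,$$
and define $\tilde\xi_{jl},\tilde z_{jl}$ from $\widetilde X_j$. The truncation error is $\sum_j\sum_{l>d}b_{jl}\xi_{jl}$.

Let $\bar X_j$ and $\hat\phi_{j1},\dots,\hat\phi_{jd}$ be the sample mean and leading sample eigenfunctions of $X_{1j},\dots,X_{nj}$. The estimated scores are
$$\hat\xi_{ijl}=\langle X_{ij}-\bar X_j,\hat\phi_{jl}\rangle,\qquad \check\xi_{ijl}=\langle\widetilde X_{ij}-\bar X_j,\hat\phi_{jl}\rangle .\tag{3}$$
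Collect them in $\hat x_i\in\mathbb R^{2pd}$, with the $p$ original blocks first. The filter of QLL computes
$$\hat b\in\arg\min_b\ \frac1{2n}\sum_{i=1}^n(Y_i-\hat x_i^{\mathrm T}b)^2+\lambda\sum_{j=1}^{2p}\|b_j\|,\qquad W_j=\|\hat b_j\|-\|\hat b_{j+p}\|.$$
At a fixed level $q\in(0,1)$, it selects $\{j:W_j\ge T\}$, where
$$T=\min\Big\{t\in\{|W_j|\}_{j\in[p]}\setminus\{0\}:\ 1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\}\Big\}\tag{4}$$
and $\min\emptyset=\infty$. This is the knockoff+ threshold. The false discovery proportion (FDP) is the fraction of selected indices that are null, with $0/0=0$. The FDR is its mean.

**Condition 1.** There is $\mu\in(0,1]$ such that, for all $f_j,\tilde f_j\in L_2(\mathcal U)$,
$$\operatorname{Var}\Big\{\sum_j\big(\langle f_j,X_j\rangle+\langle\tilde f_j,\widetilde X_j\rangle\big)\Big\}\ge\mu\sum_j\big\{\operatorname{Var}\langle f_j,X_j\rangle+\operatorname{Var}\langle\tilde f_j,\widetilde X_j\rangle\big\}.$$

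This is Condition 4 of QLL. It implies their Condition 2, that no covariate is a linear function of the others, which is the only condition in their Theorems 2 and 4.

### 2.2 The example

**Example 1.** Fix $d\ge1$ and a covariance operator $\Sigma$ with eigenvalues $\omega_1>\omega_2>\dots>0$ and eigenfunctions $\phi_l$. Let $\beta_1$ be any function with
$$\delta^2=\sum_{l>d}\omega_lb_{1l}^2>0.$$
Let $\beta_2,\dots,\beta_s$ be nonzero elements of the span of $\phi_1,\dots,\phi_d$, and let $\beta_j=0$ for $j>s$. Define
$$z_1^*=\delta^{-1}\sum_{l>d}b_{1l}\xi_{1l},\qquad z_j^*=z_{j,d+1}\quad(j\ge2),$$
and let $\tilde z_j^*$ be the same functional of $\widetilde X_j$.

Start with $2p$ independent $N(0,\Sigma)$ curves. Each is a fixed function times its starred score, plus an independent remainder. Keep the remainders. Replace the starred scores by a centered Gaussian vector, independent of the remainders, with unit variances, $\operatorname{Cov}(z_j^*,\tilde z_j^*)=0$, and all other covariances equal to $1/4$.

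The covariance matrix of the starred scores is swap invariant, with eigenvalues in $\{1/2,\,1,\,(p+1)/2\}$. Hence the knockoffs are exact and Condition 1 holds with $\mu=1/2$. Each $X_j$ is independent of $\widetilde X_j$, so these knockoffs attain the optimal value zero in the population versions of all three constructions E1–E3 of QLL. With $s=1$, $\omega_l=l^{-2}$ and $b_{1l}=l^{-3}$, for instance, their Conditions 2–5 and 6(i) all hold.

## 3 Failure at a fixed truncation level

We allow more general bases than (3). Split $[n]$ into a fixed number of deterministic folds $I_m$, with $|I_m|/n\to\pi_m>0$. For each $m$, a rule maps $n$ curves to orthonormal functions $\hat\phi^{(m)}_1,\dots,\hat\phi^{(m)}_d$. We apply it to $X_{1j},\dots,X_{nj}$ and use the result in (3) for $i\in I_m$. The center may also depend on $m$, provided it is $O_P(n^{-1/2})$.

Signs are fixed by $\langle\hat\phi_l^{(m)},\phi_l\rangle\ge0$. A sign change common to all folds does not affect $W$, so this convention only aligns the folds.

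**Definition 1.** The basis is *regular* if it has the following two properties.

(i) *Equivariance.* Applying an orthogonal operator $O$ to all input curves changes $\hat\phi_l^{(m)}$ to $\pm O\hat\phi_l^{(m)}$.

(ii) *Asymptotic linearity.* For independent $N(0,\Sigma)$ inputs $X_1,\dots,X_n$, there are centered, square-integrable, curve-valued functions $\upsilon_{lmm'}$ such that
$$n^{1/2}(\hat\phi_l^{(m)}-\phi_l)=n^{-1/2}\sum_{m'}\sum_{i\in I_{m'}}\upsilon_{lmm'}(X_i)+o_P(1).$$

Sample FPCA is regular by the standard eigenfunction expansion (Dauxois, Pousse and Romain, 1982). So is cross-fitted FPCA, in which each fold uses the mean and eigenfunctions of the other folds.

Let $x\in\mathbb R^{2pd}$ collect the retained population scores. Define
$$\Gamma=\operatorname{Cov}(x),\qquad b^*=\Gamma^{-1}\mathbb E(xY),\qquad r=Y-x^{\mathrm T}b^*,$$
$$\widehat\Gamma=n^{-1}\sum_i\hat x_i\hat x_i^{\mathrm T},\qquad Z_n=n^{-1/2}\sum_i\hat x_i(Y_i-\hat x_i^{\mathrm T}b^*).$$
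The group lasso depends on the data only through $(\widehat\Gamma,Z_n)$. The asymmetry appears in $Z_n$.

**Lemma 1.** Consider Example 1 with $s=1$, fixed $p$ and $d$, and a regular basis. For null $j$ and $l\le d$, divide the original and knockoff entries of $Z_n$ with index $(j,l)$ by $\omega_l^{1/2}$. As $n\to\infty$, these pairs converge jointly in law to independent centered Gaussian pairs $(N_{jl},\widetilde N_{jl})$. Their covariance matrices $\Omega_l\succeq I_2$ do not depend on $j$ or $p$. Moreover, $\operatorname{Var}(\widetilde N_{jl})\ge1+\delta^2$ and
$$\operatorname{Var}(N_{jl})-\operatorname{Var}(\widetilde N_{jl})=\frac{\delta^2\,\omega_{d+1}}{8(\omega_l-\omega_{d+1})}>0.\tag{5}$$

The right side of (5) is the same for every regular basis. Among many nulls, the larger variance dominates the extremes, and the extremes determine the selection.

**Theorem 1.** Consider Example 1 with $s=1$, fixed $d,\Sigma,\beta_1$, and any regular basis. For every $\eta>0$ there is $p_0$ such that, for each $p\ge p_0$ and all sufficiently large $n$, with probability at least $1-\eta$,
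$$\mathrm{FDP}\ge1-\eta\quad\text{simultaneously for all}\quad0\le\lambda\le\Big\{\frac{2\omega_1(1+\delta^2)\log p}{n}\Big\}^{1/2}.$$

**Remark 1.** The upper limit is the universal penalty for residual variance $1+\delta^2$. Since the statement is simultaneous, it covers any data-driven penalty in this range. It also covers the rule of QLL that retains 90% of the variance: if $\omega_1>0.9\sum_l\omega_l$, that rule chooses $d=1$ for every $j$ with probability tending to one.

**Remark 2.** Theorem 1 contradicts Theorem 2 of QLL. For their Theorem 4, multiply $Y$ by a fixed function of unit norm. The leading estimated score of this functional response is $\pm(Y_i-\bar Y)$. Centering changes $Z_n$ by $o_P(1)$, so the same conclusion holds. The gap in their argument is in Corollaries 1 and 2 of their supplement. These evaluate an identity of characteristic functionals, valid at deterministic arguments, at the random functions $\hat\phi_{jl}$.

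**Remark 3.** With cross-fitting, each observation is independent of the basis used to score it. Its null scores are then exactly exchangeable with their knockoffs given its response, as Condition 1 of QLL requires. Theorem 1 still applies. Exchangeability one observation at a time is therefore insufficient when scores from different observations are dependent.

The failure also occurs when $p\gg n$.

**Theorem 2.** Consider Example 1 with $s=d=1$, fixed $\Sigma$ and $\beta_1$, and sample FPCA. For every $A\ge1$ there is a nonempty open interval of constants $t>0$ with the following property. If $p\to\infty$, $p\le n^A$ and $\lambda=t(2\omega_1\log p/n)^{1/2}$, then $\mathrm{FDP}\to1$ in probability.

## 4 The sharp truncation threshold

This section concerns sample FPCA, as in (3), and deterministic $\lambda$. Let $K\ge2$ be a common upper bound for
$$p,\quad d,\quad\mu^{-1},\quad\operatorname{tr}\Sigma_j,\quad\|\beta_j\|,\quad(\omega_{jd}-\omega_{j,d+1})^{-1}\qquad(j\in[p]).$$

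**Condition 2.** The truncation error has standard deviation at most $\delta\in(0,1]$, and $(\omega_{jd}-\omega_{j,d+1})/\omega_{j,d+1}\ge g>0$ for all $j$.

**Theorem 3.** In model (2), suppose that Conditions 1 and 2 hold, and define $\theta$ by (1). For all $n$, $\lambda\ge0$ and $\eta\in(0,1)$,
$$\mathrm{FDR}\le q\exp\big[24\mu^{-1/2}\theta\{d+2\log(2p/\eta)\}\big]+\eta+K^C(n^{-1/2}+\lambda).$$

No sparsity or minimum signal condition is needed. For fixed $\mu$, $d\le\log p$ and $\eta=1/p$, the leading term is $qp^{O(\theta)}$. The next result shows that the order of this exponent cannot be reduced.

**Theorem 4.** There is an absolute constant $c_0>0$ with the following property. Consider a sequence of models from Example 1 with $p\to\infty$, $d\le\log p$ and $K\le n^{c_0}$. Suppose that

(i) $s=\lfloor p^{1/2}\rfloor$ and $|b_{j1}|\ge1/p$ for $j\le s$;

(ii) $\delta\le1$ and $g=(\omega_d-\omega_{d+1})/\omega_{d+1}\ge\delta$;

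(iii) $\omega_{d-1}\ge10^5\omega_d$ if $d\ge2$.

Then, for any $0\le\lambda\le0.1(\omega_d\log p/n)^{1/2}$,
$$\mathrm{FDR}\ge\min\{1,\ qp^{\theta/10^4}\}-o(1).$$

The requirement $g\ge\delta$ loses nothing in the worst case. A model with relative gap $\delta$ satisfies Condition 2 for every smaller $g$, with the same $\theta$. We have not optimized the numerical constants.

**Condition 3.** For constants $\alpha>1$, $\tau>\alpha/2+1$ and $B$, Condition 1 holds with $\mu\ge1/B$, and for all $j$ and $l$,
$$\operatorname{tr}\Sigma_j\le B,\qquad\omega_{jl}-\omega_{j,l+1}\ge B^{-1}l^{-\alpha-1},\qquad|b_{jl}|\le B_jl^{-\tau},\quad\text{where }\sum_jB_j\le B.$$

These are Conditions 4, 5 and 6(i) of QLL, with summable envelopes $B_j$ so that the truncation error does not grow with $s$. Let $F(n,p,d)$ be the supremum of the FDR over models (2) satisfying Condition 3 and over deterministic $\lambda\in[0,n^{-1/4}]$.

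**Corollary 1.** Let $\nu=\max(\tau,2\tau-\alpha)$, and let $B$ be sufficiently large in terms of $\alpha$. There are positive constants $c_1,c_2,C_2$, depending only on $\alpha,\tau,B$, such that if $p\to\infty$ and $p\vee d\le n^{c_1}$, then
$$F(n,p,d)\le q\exp(C_2d^{-\nu}\log p)+o(1).$$
If also $d\le\log p$, then
$$F(n,p,d)\ge\min\{1,\ q\exp(c_2d^{-\nu}\log p)\}-o(1).$$
Consequently, when $p\to\infty$ and $p\vee d\le n^{c_1}$, we have $\limsup F(n,p,d)\le q$ if and only if $d/(\log p)^{1/\nu}\to\infty$. If this ratio tends to zero, then $F(n,p,d)\to1$.

## 5 Discussion

Exact control is recovered by making the preprocessing symmetric. Suppose that the center, basis and dimension for covariate $j$ are computed from the pooled $2n$ curves $\{X_{ij},\widetilde X_{ij}\}_{i\in[n]}$, that $\lambda$ is deterministic, and that the minimum-norm group lasso solution is used. Swapping the two samples of covariate $j$ then changes the sign of $W_j$ and nothing else. Theorem 3.4 of Candès et al. (2018) gives $\mathrm{FDR}\le q$ for exact knockoffs and statistics with this property, for all $n,p,d$. Population eigenfunctions, or eigenfunctions from curves excluded from the regression, work for the same reason. This repair is an immediate consequence of existing theory.

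Our lower bounds are asymptotic and do not conflict with the simulations of QLL. We do not address their power theorems or their graphical model. Theorem 3 is informative only when $n$ is a large power of $K$, and we leave open whether the threshold of Corollary 1 persists for $p\gg n$.

---

# Supplementary Material

## A Technical proofs

### A.1 Preliminaries

We use the identity
$$Z_n=n^{-1/2}\sum_ix_ir_i+n^{-1/2}\sum_i(\hat x_i-x_i)r_i-n^{-1/2}\sum_i\hat x_i(\hat x_i-x_i)^{\mathrm T}b^*.\tag{S.1}$$

**The group lasso map.** For positive definite $\Gamma'$, let $u(\Gamma',z)$ minimize
$$\tfrac12u^{\mathrm T}\Gamma'u-z^{\mathrm T}u+n\lambda\sum_{j=1}^{2p}\|b_j^*+n^{-1/2}u_j\|.$$
If $\widehat\Gamma\succ0$, then $n^{1/2}(\hat b-b^*)=u(\widehat\Gamma,Z_n)$. Optimality means that $z-\Gamma'u$ is a subgradient of the penalty. Subgradients are monotone and have norm at most $(2pn)^{1/2}\lambda$. Hence $u(\Gamma',\cdot)$ is $\|\Gamma'^{-1}\|$-Lipschitz, and
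$$\|u(\Gamma',z)\|\le\|\Gamma'^{-1}\|\{\|z\|+(2pn)^{1/2}\lambda\},\qquad u(\Gamma',z)=u\big(\Gamma,\ z+(\Gamma-\Gamma')u(\Gamma',z)\big).\tag{S.2}$$

**A counting bound.** Suppose that the inequality in (4) holds at some $t>0$, and that at least $R$ nulls have $W_j\ge t$. It then holds at the smallest $|W_j|\ge t$, so all these nulls are selected. Therefore
$$\mathrm{FDP}\ge R/(R+s).\tag{S.3}$$

**Facts about Example 1.** The retained scores are mutually independent, and independent of the discarded scores and of $\varepsilon$. Thus $\Gamma$ is diagonal with blocks $\Lambda=\operatorname{diag}(\omega_1,\dots,\omega_d)$, the vector $b^*$ consists of the retained true coefficients followed by zeros, and $r=\delta z_1^*+\varepsilon$. Put
$$v^2=1+\delta^2,\qquad c=\delta/4,\qquad a_l=\frac{c\,\omega_{d+1}}{\omega_l-\omega_{d+1}}.$$
For null $j$,
$$\mathbb E(r\mid X_j)=cz_{j,d+1},\qquad\mathbb E(X_jr)=\mathbb E(\widetilde X_jr)=c\,\omega_{d+1}^{1/2}\phi_{d+1}.\tag{S.4}$$

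The problem defining $u(\Gamma,z)$ separates over blocks. Let $\kappa=n^{1/2}\lambda$. In a null block with input $\Lambda^{1/2}y$, a nonzero solution satisfies $(\omega_l+\kappa/\|u\|)u_l=\omega_l^{1/2}y_l$. The norm of the solution is therefore
$$f_\kappa(y)=\inf\Big\{t>0:\sum_{l\le d}\frac{\omega_ly_l^2}{(\omega_lt+\kappa)^2}\le1\Big\}.\tag{S.5}$$
This function is continuous and homogeneous of degree one in $(\kappa,y)$. It is nondecreasing in each $|y_l|$, and strictly increasing wherever it is positive.

**Two Gaussian facts.** If $\Omega$ is a $2\times2$ covariance matrix and $Q$ is the quadratic form of $\Omega^{-1}$, then
$$Q(\tilde y,y)-Q(y,\tilde y)=\frac{\Omega_{11}-\Omega_{22}}{\det\Omega}(y^2-\tilde y^2).\tag{S.6}$$
Also, since $\mathbb E\exp(\chi_m^2/4)=2^{m/2}$,
$$\mathbb P(\chi_m^2>2m+4t)\le e^{-t}.\tag{S.7}$$

### A.2 Proof of Lemma 1

By Definition 1(ii), (S.1) and the law of large numbers, $\widehat\Gamma\to\Gamma$ in probability and $Z_n=O_P(1)$. For null entries, the last term in (S.1) is $o_P(1)$, because $\mathbb E(\xi_{jl}X_1)=\mathbb E(\tilde\xi_{jl}X_1)=0$. The centers contribute $o_P(1)$. By (S.4), the pair in the lemma equals
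$$(G_{jl}+\Theta_{jl},\ \widetilde G_{jl}+\Theta_{jl})+o_P(1),$$
where $G_{jl}=n^{-1/2}\sum_iz_{ijl}r_i$, $\widetilde G_{jl}=n^{-1/2}\sum_i\tilde z_{ijl}r_i$ and
$$\Theta_{jl}=c\,(\omega_{d+1}/\omega_l)^{1/2}\,n^{1/2}\sum_m\pi_m\langle\hat\phi^{(m)}_{jl},\phi_{d+1}\rangle .$$
These variables and $H_{jl}=n^{-1/2}\sum_iz_{ijl}z_{ij,d+1}$ are jointly asymptotically Gaussian. Variances and covariances below refer to the limit.

Reflect the $l$th score in all the curves $X_{1j},\dots,X_{nj}$. This preserves the law of the data. By equivariance, it changes the signs of $G_{jl}$ and $\Theta_{jl}$ and fixes every other $G$, $\widetilde G$ and $\Theta$, outside an event of vanishing probability. The corresponding reflection of the knockoffs changes only the sign of $\widetilde G_{jl}$. Hence the limiting pairs are independent, and $\widetilde G_{jl}$ is independent of $(G_{jl},\Theta_{jl})$.

Both $G_{jl}$ and $\widetilde G_{jl}$ have variance $v^2$. Their parts involving $\varepsilon$ have covariance $I_2$ and are uncorrelated with everything else, so $\Omega_l\succeq I_2$. The law of $(X_j,\widetilde X_j,r)$ does not depend on $j$ or $p$, so neither does $\Omega_l$.

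It remains to compute the variance difference, which is $2\operatorname{Cov}(G_{jl},\Theta_{jl})$. Since $\Theta_{jl}$ depends only on the original curves of covariate $j$, (S.4) gives
$$\operatorname{Cov}(G_{jl},\Theta_{jl})=c\operatorname{Cov}(H_{jl},\Theta_{jl}).$$

Rotate these curves through the angle $n^{-1/2}$, from $\phi_l$ towards $\phi_{d+1}$. By equivariance, $\Theta_{jl}$ increases by $c(\omega_{d+1}/\omega_l)^{1/2}+o_P(1)$. Only a bivariate normal law is changed. The log likelihood ratio of the rotated law to the original law is $\gamma H_{jl}-\gamma^2/2+o_P(1)$, where
$$\gamma=\frac{\omega_l-\omega_{d+1}}{(\omega_l\omega_{d+1})^{1/2}}.$$
Le Cam's third lemma (van der Vaart, 1998, Example 6.7) states that a statistic jointly asymptotically normal with such a log likelihood ratio is shifted, under the alternative, by their limiting covariance. Thus
$$\gamma\operatorname{Cov}(H_{jl},\Theta_{jl})=c(\omega_{d+1}/\omega_l)^{1/2},$$
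that is, $\operatorname{Cov}(H_{jl},\Theta_{jl})=a_l$. The variance difference is $2ca_l$, which is (5). ∎

### A.3 Proof of Theorem 1

Let $Q_l$ be the quadratic form of $\Omega_l^{-1}$. Define
$$\mathcal E=\Big\{(y,\tilde y)\in\mathbb R^{2d}:\sum_lQ_l(y_l,\tilde y_l)\le1\Big\},\qquad w_\kappa(y,\tilde y)=f_\kappa(y)-f_\kappa(\tilde y),$$
and $m_\pm(\kappa)=\max_{\mathcal E}(\pm w_\kappa)\ge0$.

**Step 1: $m_+(\kappa)>m_-(\kappa)$ for $0\le\kappa\le v\omega_1^{1/2}$.** The point of $\mathcal E$ maximizing $y_1$ has $y_1=\operatorname{sd}(N_{j1})>v$ and $|\tilde y_1|\le\operatorname{sd}(\widetilde N_{j1})<y_1$. Its other coordinates vanish. By (S.5), $w_\kappa>0$ there, so $m_+(\kappa)>0$.

Suppose that $m_-(\kappa)>0$, and let $(y,\tilde y)$ attain it. By monotonicity, $|\tilde y_l|>|y_l|$ for some $l$. Exchange $y_l$ and $\tilde y_l$ for all such $l$, obtaining $(y',\tilde y')$. Then $f_\kappa(y')\ge f_\kappa(\tilde y)>0$ and $f_\kappa(\tilde y')\le f_\kappa(y)$, so $w_\kappa(y',\tilde y')\ge m_-(\kappa)$. By (5) and (S.6), the new point is interior to $\mathcal E$. A small dilation of $y'$ stays in $\mathcal E$ and strictly increases $w_\kappa$.

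This proves the claim. By continuity and compactness, $m_+-m_-\ge5\epsilon$ on the whole interval, for some $\epsilon>0$.

**Step 2: the limiting nulls fill $\mathcal E$.** Consider the $p-1$ independent points $(N_j,\widetilde N_j)/(2\log p)^{1/2}$. We use the classical limit shape of a Gaussian sample (see Davis, Mulrow and Resnick, 1988), which can be checked directly. For each $\epsilon'>0$, a point lies outside $(1+\epsilon')\mathcal E$ with probability $o(1/p)$. A fixed open ball meeting $\mathcal E$ receives a point with probability at least $p^{-1+\epsilon''}$, for some $\epsilon''>0$ and all large $p$.

Fix an integer $R\ge2/q$. Cover $\mathcal E$ by finitely many small balls and use the uniform continuity of $w$ on compact sets. With probability tending to one as $p\to\infty$, the following holds for every $\kappa\le v\omega_1^{1/2}$: at least $R$ points have $w_\kappa\ge m_+(\kappa)-\epsilon$, and all points have $w_\kappa\ge-m_-(\kappa)-\epsilon$.

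**Step 3: return to the sample.** Fix $p$. By (S.2), $u(\widehat\Gamma,Z_n)-u(\Gamma,Z_n)=o_P(1)$ uniformly over the stated range of $\lambda$. Now write $\kappa=\lambda\{n/(2\log p)\}^{1/2}\le v\omega_1^{1/2}$. By Lemma 1 and homogeneity, the null statistics $W_j\{n/(2\log p)\}^{1/2}$ converge jointly in law, uniformly in $\kappa$, to the values of $w_\kappa$ at the points of Step 2.

Take $p$ large and then $n$ large. With probability at least $1-\eta$, for every $\kappa$, at least $R$ rescaled null statistics exceed $t=m_+(\kappa)-2\epsilon>0$, and none is at or below $-t$. There is only one nonnull, so the inequality in (4) holds at the corresponding threshold. By (S.3), $\mathrm{FDP}\ge R/(R+1)$. Choose $R\ge1/\eta$. ∎

### A.4 Gaussian approximation for sample FPCA

This subsection treats the general model under Condition 1. We have $\|\Gamma^{-1}\|\le K^2$ and $\|b^*\|\le K^C$.

Write $R=O_*(a)$ if $(\mathbb E\|R\|^m)^{1/m}\le C_mK^Ca$ for every $m\ge1$, where $C_m$ depends only on $m$. Such bounds multiply, by Hölder's inequality. The centered sample means below are averages of polynomials of degree at most two in the Gaussian observations. They are $O_*(n^{-1/2})$ by the Marcinkiewicz–Zygmund inequality in Hilbert space.

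The statistics $W_j$ do not change when $\hat\phi_{j1},\dots,\hat\phi_{jd}$ is replaced by another orthonormal basis of the same space. We may therefore choose a convenient one.

For $w\in\mathbb R^{2pd}$, write $w_{jl}$ and $\tilde w_{jl}$ for its original and knockoff entries, and likewise for $b^*$. With $A=w^{\mathrm T}x$, define a centered random vector $\psi$ by
$$w^{\mathrm T}\psi=Ar+\sum_{j=1}^pQ_j,\tag{S.8}$$
$$Q_j=\sum_{l\le d<k}\frac{\xi_{jl}\xi_{jk}}{\omega_{jl}-\omega_{jk}}\,\mathbb E\big\{(w_{jl}\xi_{jk}+\tilde w_{jl}\tilde\xi_{jk})r-(b^*_{jl}\xi_{jk}+\tilde b^*_{jl}\tilde\xi_{jk})A\big\}.$$

**Lemma A1.** The bases can be chosen, as functions of the original curves, so that
$$\widehat\Gamma-\Gamma=O_*(n^{-1/2}),\qquad Z_n=n^{-1/2}\sum_i\psi_i+O_*(n^{-1/2}).$$

*Proof.* Omit $j$. Let $P$ and $\widehat P$ be the population and sample projections onto the leading $d$ eigenfunctions, and let $E=\widehat\Sigma-\Sigma=O_*(n^{-1/2})$. Suppose first that $\|E\|\le K^{-C}$, with $C$ large. Expand the resolvent on a contour enclosing $[\omega_d,\omega_1]$ at distance $1/(2K)$. This gives, for $l\le d$,
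$$\widehat P\phi_l=\phi_l+\sum_{k>d}\frac{\langle E\phi_l,\phi_k\rangle}{\omega_l-\omega_k}\phi_k+R_l,\qquad\|R_l\|\le K^C\|E\|^2.$$
With $\Phi=(\phi_1,\dots,\phi_d)$, take the basis $\widehat P\Phi(\Phi^*\widehat P\Phi)^{-1/2}$. Since $\|I-\Phi^*\widehat P\Phi\|=\|(P-\widehat P)\Phi\|^2$, it satisfies the same expansion. If $\|E\|>K^{-C}$, any orthonormal basis satisfies the expansion after enlarging the constant in the remainder. Hence
$$\hat\phi_l-\phi_l=\frac1n\sum_i\sum_{k>d}\frac{\xi_{il}\xi_{ik}}{\omega_l-\omega_k}\phi_k+O_*(n^{-1}).$$

Now $\hat\xi_{il}-\xi_{il}=\langle X_i,\hat\phi_l-\phi_l\rangle-\langle\bar X,\hat\phi_l\rangle=O_*(n^{-1/2})$, and similarly for knockoffs. This proves the bound on $\widehat\Gamma$.

Substitute these expressions into (S.1). The terms quadratic in $\hat x_i-x_i$ are $O_*(n^{-1/2})$. So are the terms containing $\bar X$, because $x$ and $r$ are centered. In the remaining correction terms, $n^{1/2}(\hat\phi_{jl}-\phi_{jl})$ is paired with sample means of $X_jr$, $\widetilde X_jr$, $X_jA$ and $\widetilde X_jA$. Replacing these means by expectations costs $O_*(n^{-1/2})$ and yields (S.8). ∎

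Let $Z\sim N(0,\operatorname{Cov}\psi)$. The *Gaussian filter* is the filter with $\hat b$ replaced by $b^*+n^{-1/2}u(\Gamma,Z)$.

**Lemma A2.** The laws of the sets selected by the actual filter and the Gaussian filter differ by at most $K^C(n^{-1/2}+\lambda)$ in total variation.

*Proof.* The event $\|\widehat\Gamma-\Gamma\|\le1/(2K^2)$ depends only on the curves and fails with probability at most $K^Cn^{-1/2}$. We work on this event. By (S.2),
$$n^{1/2}(\hat b-b^*)=u(\Gamma,Z_n'),\qquad Z_n'=Z_n+(\Gamma-\widehat\Gamma)u(\widehat\Gamma,Z_n).$$
It suffices to compare $Z_n'$ with $Z$.

Given the curves, $Z_n=m_n+\widehat\Gamma^{1/2}G$ with $G$ standard normal. Put $\chi=\psi-x\varepsilon$, which is a function of the curves, and $m_n^0=n^{-1/2}\sum_i\chi_i$. Taking conditional expectations in Lemma A1 gives $m_n-m_n^0=O_*(n^{-1/2})$. We can write $Z_n'=m_n^0+\Gamma^{1/2}\{G+\zeta(G)\}$, where
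$$\Gamma^{1/2}\zeta(y)=m_n-m_n^0+(\widehat\Gamma^{1/2}-\Gamma^{1/2})y+(\Gamma-\widehat\Gamma)\,u(\widehat\Gamma,\ m_n+\widehat\Gamma^{1/2}y).$$
By (S.2) and the Lipschitz bound on $u$,
$$\zeta_0:=\|\zeta(0)\|+\operatorname{Lip}(\zeta)=O_*(n^{-1/2}+\lambda).$$

If $\zeta_0\le1/2$, the map $y\mapsto y+\zeta(y)$ is a bi-Lipschitz bijection. The conditional density of $G+\zeta(G)$ at $y+\zeta(y)$ is $\varphi(y)/\det\{I+\nabla\zeta(y)\}$, where $\varphi$ is the standard normal density. Total variation is at most the expected positive part of the log density ratio. The conditional distance between $G+\zeta(G)$ and $G$ is therefore at most
$$\mathbb E_G\big\{\|G\|\|\zeta(G)\|+\tfrac12\|\zeta(G)\|^2\big\}-2pd\log(1-\zeta_0)\le Cpd\,\zeta_0.$$
The bound $Cpd\,\zeta_0$ is trivial if $\zeta_0>1/2$. Averaging over the curves shows that $Z_n'$ is within $K^C(n^{-1/2}+\lambda)$ of $m_n^0+\Gamma^{1/2}G$.

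Finally, for any Borel set $\mathcal B$, the function $y\mapsto\mathbb P(y+\Gamma^{1/2}G\in\mathcal B)$ has third derivative at most $C\|\Gamma^{-1/2}h\|^3$ in absolute value in direction $h$. Replace the $\chi_i$ one at a time by Gaussian vectors with the same covariance. By Taylor's formula, the total change in probability is at most $K^Cn^{-1/2}$. Since $\operatorname{Cov}\chi+\Gamma=\operatorname{Cov}\psi$, the resulting vector has the law of $Z$. ∎

In Example 1, (S.4) and (S.8) show that the null entries of $\psi$ with index $(j,l)$, divided by $\omega_l^{1/2}$, are
$$z_{jl}r+a_lz_{jl}z_{j,d+1}\qquad\text{and}\qquad\tilde z_{jl}r+a_lz_{jl}z_{j,d+1}.\tag{S.9}$$
These pairs are uncorrelated across $(j,l)$ and have covariance
$$\Omega_l=\begin{pmatrix}v^2+2ca_l+a_l^2&ca_l+a_l^2\\ ca_l+a_l^2&v^2+a_l^2\end{pmatrix}\succeq I_2.\tag{S.10}$$

### A.5 Proof of Theorem 2

Let $\sigma_1^2>\sigma_2^2$ be the diagonal entries of $\Omega_1$ in (S.10). The interval is $(t_0,\sigma_1)$, where
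$$t_0=\sigma_2\vee\sigma_1\{1-1/(5A)\}^{1/2}.$$
Fix $t_0<t_1<t<t_2<\sigma_1$, and put $L=(2\omega_1\log p)^{1/2}$.

Each entry of $Z_n$ or $\widehat\Gamma$ is determined by a submodel with at most three covariates. Apply Lemma A1 to these submodels, for which $K$ is constant. Markov's inequality with a high moment and a union bound show that, with probability tending to one, all entries of $\widehat\Gamma-\Gamma$ and of $Z_n-n^{-1/2}\sum_i\psi_i$ are at most $n^{-1/3}$ in absolute value.

Condition on all $r_i$ and $z_{ij2}$. By (S.9), the null pairs in $n^{-1/2}\sum_i\psi_i$ are then independent and Gaussian. By the same union bound, their conditional variances are $\omega_1\sigma_1^2+o_P(1)$ and $\omega_1\sigma_2^2+o_P(1)$, uniformly in $j$. Gaussian tail estimates give $\|Z_n\|_\infty=O_P(L)$ and the following three facts about absolute values of entries of $Z_n$, with probability tending to one.

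1. No null knockoff entry exceeds $t_1L$, since $t_1>\sigma_2$.
2. At most $n^{1/4}$ null original entries exceed $t_1L$, since $p^{1-t_1^2/\sigma_1^2+o(1)}\le n^{1/5}$.
3. A diverging number of null original entries exceed $t_2L$, since $t_2<\sigma_1$.

Let $J$ consist of the null entries exceeding $t_1L$ and the two entries of covariate 1. Let $u$ be the rescaled lasso solution restricted to $J$. Since $n^{1/2}\lambda=tL$ and $\Gamma=\omega_1I$, its optimality conditions give
$$\omega_1\|u\|_\infty\le\|Z_n\|_\infty+tL+|J|n^{-1/3}\|u\|_\infty .$$
Thus $\|u\|_\infty=O_P(L)$ and $\|(\widehat\Gamma-\Gamma)u\|_\infty=o_P(L)$.

Outside $J$, the entries of $Z_n-\widehat\Gamma u$ are therefore strictly smaller than $tL$ in absolute value. Since $\widehat\Gamma_{JJ}$ is invertible, $u$ is the unique unrestricted solution. All null knockoff coefficients vanish, and every null original with entry exceeding $t_2L$ has a nonzero coefficient. Hence at most one $W_j$ is negative, while a diverging number of null $W_j$ are positive. Apply (S.3). ∎

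### A.6 Proof of Theorem 3

Fix a null index $j$. Call $w\in\mathbb R^{2pd}$ *even* if swapping blocks $j$ and $j+p$ fixes it, and *odd* if this swap sends it to $-w$.

**Lemma A3.** Under Conditions 1 and 2, for nonzero even $w$ and odd $w'$,
$$|\operatorname{Corr}(w^{\mathrm T}\psi,\ w'^{\mathrm T}\psi)|\le\rho:=\min\{2^{-1/2},\ 3\mu^{-1/2}\theta\}.$$

*Proof.* Swap invariance gives $b^*_{jl}=\tilde b^*_{jl}$. It also shows that $V=X_j-\widetilde X_j$ is uncorrelated with, and hence independent of, the collection formed by $X_j+\widetilde X_j$, the other curves and $\varepsilon$. Both $r$ and $A=w^{\mathrm T}x$ are functions of this collection. In contrast, $A'=w'^{\mathrm T}x$ is linear in $V$. All expectations in (S.8) therefore vanish for $w'$, and $w'^{\mathrm T}\psi=A'r$.

Put $e=r-\varepsilon$, and let $b$ consist of the retained true coefficients followed by zeros. The truncation error is the orthogonal sum $e+x^{\mathrm T}(b^*-b)$. Since $j$ is null, Conditions 1 and 2 give
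$$\operatorname{Var}e\le\delta^2,\qquad2\mu\sum_{l\le d}\omega_{jl}b_{jl}^{*2}\le\delta^2,\qquad2\mu\sum_{l\le d}\omega_{jl}w_{jl}^2\le\operatorname{Var}A.$$

For the even vector $w$, only $Q_j$ in (S.8) changes under the swap of $X_j$ and $\widetilde X_j$. It equals
$$Q_j=2\sum_{l\le d<k}\frac{\omega_{jk}}{\omega_{jl}-\omega_{jk}}\,\omega_{jl}^{1/2}\big\{w_{jl}\mathbb E(z_{jk}e)-b^*_{jl}\mathbb E(z_{jk}A)\big\}\,z_{jl}z_{jk}.$$
The products $z_{jl}z_{jk}$ are orthonormal, and the ratios are at most $1/g$. Bessel's inequality and the preceding bounds yield
$$\operatorname{sd}(Q_j)\le\frac2g\cdot\frac{2\delta\operatorname{sd}(A)}{(2\mu)^{1/2}}\le\frac{3\delta}{g\mu^{1/2}}\operatorname{sd}(w^{\mathrm T}\psi).$$
The last step uses that $A\varepsilon$ is orthogonal to the rest of $w^{\mathrm T}\psi$.

The swap is an isometric involution on square-integrable random variables, so taking the odd part is an orthogonal projection. Let $Q^\circ$ be the odd part of $Q_j$, which is also the odd part of $w^{\mathrm T}\psi$. Then
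$$\operatorname{sd}(Q^\circ)\le\min\{1,\ 3\delta/(g\mu^{1/2})\}\operatorname{sd}(w^{\mathrm T}\psi).$$
Since $A'r$ is odd, $\varepsilon$ is independent of the curves, and $A'$ is independent of $e$,
$$|\mathbb E(w^{\mathrm T}\psi\,A'r)|=|\mathbb E(Q^\circ A'e)|\le\operatorname{sd}(Q^\circ)\operatorname{sd}(A')\operatorname{sd}(e).$$
Also $\operatorname{Var}(A'r)=\operatorname{Var}(A')(1+\operatorname{Var}e)$. The absolute correlation is thus at most
$$\frac{\delta}{(1+\delta^2)^{1/2}}\min\Big\{1,\frac{3\delta}{g\mu^{1/2}}\Big\}\le\rho.\qquad∎$$

*Proof of Theorem 3.* By Lemma A2, it suffices to treat the Gaussian filter. Since $\operatorname{Cov}\psi\succeq\Gamma$, the vector $Z$ has a positive density. For null $j$, let $L_j$ be the log ratio of this density at $Z$ to its value at $Z$ with blocks $j$ and $j+p$ swapped.

The odd functionals of $Z$ form a space of dimension $d$. By canonical correlation analysis and Lemma A3, there are independent pairs $(D_l,D_l')$, $l\le d$, of standard normal odd and even coordinates with correlations $0\le\rho_l\le\rho$. The remaining even coordinates are independent of them. The swap changes only the sign of $D$, so
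$$L_j=\sum_{l\le d}\frac{2\rho_lD_lD_l'}{1-\rho_l^2}\le2\rho(\|D\|^2+\|D'\|^2).$$
By (S.7) and a union bound, with probability at least $1-\eta$ every null $j$ satisfies
$$L_j\le\epsilon:=24\mu^{-1/2}\theta\{d+2\log(2p/\eta)\}.$$

We finish with the leave-one-out argument of Barber, Candès and Samworth (2020). Since $\Gamma$ and $b^*$ are invariant under the swap, swapping $Z$ changes the sign of $W_j$ and fixes the other statistics. Let $T_j$ be the threshold (4) computed with $W_j$ replaced by $|W_j|$. The quantity
$$h_j=\frac{1\{|W_j|\ge T_j\}}{1+\#\{k\ne j:W_k\le-T_j\}}$$
is swap invariant, and $T_j=T$ when $W_j>0$. By (4) and a change of variables,
$$\mathrm{FDR}\le\eta+q\sum_{j\text{ null}}\mathbb E\big[h_j1\{W_j>0,\ L_j\le\epsilon\}\big]\le\eta+qe^{\epsilon}\,\mathbb E\sum_{j\text{ null}}h_j1\{W_j<0\}.$$

Let $J$ be the set of nulls with $W_j\le-T_j$. Suppose that $j,k\in J$ and $T_j\le T_k$. The vectors defining $T_j$ and $T_k$ have the same positive and negative counts at level $T_j$, so $T_k=T_j$. Hence $h_j\le1/|J|$ for $j\in J$, and the last sum is at most one. ∎

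### A.7 Proof of Theorem 4

For small enough $c_0$, Lemma A2 reduces the proof to the Gaussian filter. By (S.2), $n^{-1/2}\|u(\Gamma,Z)\|=O_P(K^Cn^{-1/2})=o_P(1/p)$. By (i), every nonnull $W_j$ then exceeds every null $|W_j|$, with probability tending to one.

Put $\bar f=\omega_d^{1/2}f_\kappa$, with $\kappa=n^{1/2}\lambda$. The rescaled null statistics $(n\omega_d)^{1/2}W_j$ are independent copies of
$$\bar W=\bar f(N)-\bar f(\widetilde N),$$
where the pairs $(N_l,\widetilde N_l)$ are independent with covariances (S.10).

**Step 1: the density ratio.** By (ii), $c\le1/4$, $a_l\le1/4$ and $v^2\le2$. Thus $I_2\preceq\Omega_l\preceq3I_2$ and $1\le\det\Omega_l\le5$. By (S.6), the log ratio of the density at $(y,\tilde y)$ to that at $(\tilde y,y)$ is
$$\sum_{l\le d}\frac{ca_l}{\det\Omega_l}(y_l^2-\tilde y_l^2).\tag{S.11}$$
Here $ca_d=\theta/16$. By (iii), $ca_l\le10^{-5}\theta/16$ for $l<d$.

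**Step 2: the last coordinate dominates.** Put $h=0.1(\log p)^{1/2}$ and $\bar\kappa=\kappa/\omega_d^{1/2}\le h$. Define the swap-invariant set
$$\mathcal G=\Big\{\sum_{l<d}(y_l^2+\tilde y_l^2)\le24\log p\Big\}.$$
By (S.7) and $d\le\log p$, it has probability at least $1-1/p$. On $\mathcal G$,
$$(|y_d|-\bar\kappa)_+\le\bar f(y)\le(|y_d|-\bar\kappa)_++h,\tag{S.12}$$
and likewise for $\tilde y$. The lower bound follows from monotonicity. For the upper bound, denote its right side by $x\ge h$. Then $|y_d|\le x+\bar\kappa-h$ and $x+\bar\kappa\le2x$. The sum in (S.5) at $t=x/\omega_d^{1/2}$ is at most
$$\frac{y_d^2}{(x+\bar\kappa)^2}+\frac{24\log p}{10^5x^2}\le1-\frac h{2x}+\frac{0.024h^2}{x^2}\le1 .$$

**Step 3: comparison of the tails.** By (S.12), $\bar W\ge2h$ on the event
$$\mathcal G\cap\{4h+1\le N_d\le4h+2,\ |\widetilde N_d|\le1\}.$$
This event has probability at least $p^{-0.08+o(1)}$. The law of $\bar W$ has no positive atoms, because $\bar f$ is strictly increasing in $|y_d|$ wherever it is positive. Hence, for any fixed $\gamma\in(0,1)$ and large $p$, there is $t\ge2h$ with
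$$\mathbb P(\bar W\ge t)=\pi:=\frac{s\gamma}{(1-\gamma)(p-s)}\asymp p^{-1/2}.$$

On $\mathcal G\cap\{\bar W\ge t\}$, (S.12) gives $|N_d|-|\widetilde N_d|\ge h$, and so $N_d^2-\widetilde N_d^2\ge h^2$. There (S.11) is at least
$$\theta\log p\,\Big(\frac1{8000}-\frac{24}{16\cdot10^5}\Big)\ge\frac{\theta\log p}{10^4}.$$
Exchanging $N$ and $\widetilde N$ yields
$$\mathbb P(\bar W\le-t)\le p^{-\theta/10^4}\pi+1/p.$$

**Step 4: counting.** Pass to any subsequence along which $p^{-\theta/10^4}\to\rho_0\in[0,1]$. Choose $\gamma<1$ with $\gamma\rho_0<q$. Let $R_+$ and $R_-$ count the rescaled null statistics that are at least $t$ and at most $-t$. Both are binomial and $s\to\infty$, so
$$\frac{R_+}s=\frac\gamma{1-\gamma}+o_P(1),\qquad\frac{R_-}s\le\frac{\rho_0\gamma}{1-\gamma}+o_P(1).$$
With probability tending to one, all $s$ nonnulls also exceed this threshold. Since
$$\frac{1+R_-}{s+R_+}\le\rho_0\gamma+o_P(1),$$
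the inequality in (4) holds there. By (S.3), $\mathrm{FDP}\ge\gamma-o_P(1)$. Let $\gamma$ increase to $\min(1,q/\rho_0)$, with $q/0=\infty$. ∎

### A.8 Proof of Corollary 1

Under Condition 3, $K$ can be taken to be a constant multiple of $(p\vee d)^{\alpha+1}$. Choose $c_1$ so that $K\le n^{c_0}$ eventually and $K^Cn^{-1/4}\to0$.

**Upper bound.** The truncation error has standard deviation at most
$$\sum_jB_jd^{-\tau}(\operatorname{tr}\Sigma_j)^{1/2}\le B^{3/2}d^{-\tau}=:\delta.$$
Since $\omega_{j,d+1}\le B/d$, the relative gap is at least $g=B^{-2}d^{-\alpha}$. Hence $\theta=\min(\delta,\delta^2/g)=O(d^{-\nu})$.

If $\delta>1$, then $d$ is bounded and the asserted bound exceeds one for large $p$. Otherwise apply Theorem 3 with $\eta=1/p$. The exponent is $O\{d^{-\nu}(d+\log p)\}$. This is $O(d^{-\nu}\log p)$ when $d\le\log p$. When $d>\log p$, it is $O(d^{1-\nu})=o(1)$, since $\nu>1$.

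**Lower bound.** Put $t_l=\sum_{k\ge l}k^{-\alpha-1}$, so that $t_{d+1}\le1/d$ and $\sum_lt_l<\infty$. In Example 1, take
$$\omega_l=t_l+1/d\quad(d<l\le2d),\qquad\omega_l=t_l\quad(l>2d).$$
Let $b_{1l}=l^{-\tau}$ for $l=1$ and for $d<l\le2d$, and let $b_{1l}=0$ otherwise. Then
$$(2d)^{-2\tau}\le\delta^2\le2(d+1)^{-2\tau}<1.$$
With $g=\delta\vee d^{-\alpha}\le1$, complete the spectrum by
$$\omega_d=(1+g)\omega_{d+1}\le4/d,\qquad\omega_l=10^5\omega_d+t_l\quad(l<d).$$
Finally, take $s=\lfloor p^{1/2}\rfloor$ and $\beta_j=\phi_1/s$ for $2\le j\le s$.

Every gap $\omega_l-\omega_{l+1}$ is at least $l^{-\alpha-1}$. The trace is at most $4\cdot10^5+5+\sum_lt_l$, and $\sum_jB_j\le2$. Thus Condition 3 holds for large $B$. The hypotheses of Theorem 4 also hold, with
$$\theta=\delta^2/g\asymp\min(d^{-\tau},d^{\alpha-2\tau})=d^{-\nu}.$$
This proves the lower bound.

If $d^{-\nu}\log p$ is bounded away from zero along a subsequence, then $d\le\log p$ eventually along it, because $\nu>1$. The final two assertions now follow from the two bounds. ∎
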